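# Bagged Random Forests of Limited Depth Reveal a Random Example but Hide It from Low-Degree and Statistical Query Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trees are needed to reconstruct one training example from a bagged random forest when the adversary knows the other $N-1$ examples. The data have $M$ uniformly random binary attributes, with $\log^{12}N\le M\le N^{o(1)}$, and noisy labels. The trees have depth $\alpha\log_2N$ for a fixed $0<\alpha<1$ and examine at most $\sqrt M$ attributes per split. Only their splits and class counts are released.

For every count-based split rule, we prove that low-degree attacks and statistical query attacks need $N^{1-o(1)}$ trees. If a random fraction $\rho<1$ of the example's attributes is also known, they still need $N^{1-\alpha\log_2(1+\rho)-o(1)}$ trees. The first exponent is tight for Gini splits with $\sqrt M$ candidates and random labels, and the second is tight for random splits. For the same Gini forests, exhaustive search recovers almost all of the example from only $N^{1-\alpha+o(1)}$ trees. In this regime, bagging therefore gives a computational protection that outlasts its statistical one. The lower bounds concern the two stated classes of attacks, not all polynomial-time algorithms.

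## 1. Introduction

Random forests (RFs) are often trained on personal records and then shared. Ferry et al. (2024) showed that this can expose the records: their constraint programming attack, DRAFT, rebuilds most of a training set from the splits and class counts of the trees. They also proved that reconstruction is NP-hard, but regarded this worst-case result as a weak safeguard against improving solvers.

Bootstrap aggregation (*bagging*) was the main obstacle in their experiments. With bagging, the solver usually reached its time limit. Moreover, their Appendix G reports an asymmetry: knowing some attributes helped the attack, whereas knowing some of the other examples did not. They suggested the intrinsic differential privacy of bagging as an explanation, but the known guarantee is almost vacuous beyond a few trees. This leaves open how far a better algorithm, or more side information, could take the attack.

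In this work, we answer this question for two broad classes of attacks, on random data and trees of limited logarithmic depth. To our knowledge, these are the first average-case computational lower bounds for reconstruction from trained RFs. Under the assumptions of Section 2, our contributions are:

- **A lower bound for every count-based split rule.** Even given all other examples and a random fraction $\rho$ of the target's attributes, low-degree and statistical query attacks need $N^{1-\alpha\log_2(1+\rho)-o(1)}$ trees (Theorem 5.1).
- **A proof that the information is present much earlier.** For Gini splits with the usual $\lfloor\sqrt M\rfloor$ candidates and random labels, exhaustive search recovers all but $o(M)$ attributes from $N^{1-\alpha+o(1)}$ trees (Theorem 6.1(a)).
- **Efficient attacks matching the lower bound.** We match its exponent for these Gini forests when $\rho=0$ (Theorem 6.1(b)), and for random splits at every $\rho<1$ (Theorem 6.2).

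For instance, with $\alpha=0.99$, these Gini forests reveal the example with $N^{0.01+o(1)}$ trees, while the threshold for both classes of attacks is $N^{1\pm o(1)}$.

## 2. Technical Background

**Data.** The examples $(x_k,c_k)_{k\le N}$ are independent and identically distributed. Each $x_k$ is uniform on $\{\pm1\}^M$. Given $x_k$, each of the two classes $\pm1$ has probability at least $\gamma$, a positive constant. We speak of *random labels* when both probabilities are $1/2$.

**Random forests.** Given the data, $T$ trees are trained independently (Breiman, 2001). Each tree draws $N$ examples with replacement, and $w_k$ denotes the multiplicity of example $k$. The tree is complete and has depth $d$. At each internal node, $m$ *candidates* are drawn uniformly among the attributes not yet tested on its path.

A *count-based rule* then selects one candidate. It may use independent coins and the number of bootstrap examples in the node for each class and each value of each attribute. The Gini rule is an example; we break its ties by a random order. When $m=1$, the splits are random.

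The splits and the class counts of all nodes are released. Random seeds and counts of distinct examples are not.

**Attack model.** The target is $(x,c)=(x_N,c_N)$. A set $A$ contains each attribute independently with probability $\rho$. The adversary's side information $\mathcal K$ consists of the first $N-1$ examples, the class $c$, the set $A$, and the values of $x$ on $A$.

**Low-degree attacks.** An attack of *degree* $D$ outputs a sum of arbitrary real functions, each depending on $\mathcal K$ and at most $D$ trees. This includes polynomials of degree $D$ in the counts. It also includes solving the reconstruction problem optimally on every set of $D$ trees and averaging the answers.

**Statistical query (SQ) attacks.** An SQ attack knows $\mathcal K$ and adaptively chooses functions $\psi$ from trees to $[-1,1]$. For each, an oracle returns the mean of $\psi$ over a tree trained on the dataset, with an arbitrary error of at most $T^{-1/2}$ (Kearns, 1998). This tolerance represents the sampling error of an average over $T$ trees.

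**Asymptotic regime.** Throughout, $\alpha\in(0,1)$ and $\rho\in[0,1)$ are fixed, $N\to\infty$, and
$$d=\lfloor\alpha\log_2N\rfloor,\qquad \log^{12}N\le M\le N^{o(1)},\qquad 1\le m\le\sqrt M.$$
We write $O^*(f)$ for a quantity bounded in absolute value by $M^Cf$, for a constant $C$. Such factors $M^C$ are $N^{o(1)}$.

## 3. Related Works

Reconstruction from aggregate counts goes back to Dinur and Nissim (2003). Balle et al. (2022) studied the *informed adversary*, who knows every example but one, and we adopt this setting. Levi and Dagan (2026) turn membership tests into reconstruction attacks by enumerating candidates, and obtain efficient attacks on specially designed distributions. For tree ensembles, Kuboyama (2027) recovers regression targets when all attributes are known, and Gorgé et al. (2026) extend DRAFT to differentially private forests.

Low-degree and SQ bounds are standard evidence of average-case hardness, notably for planted constraint satisfaction (Feldman et al., 2015). Our notion of degree follows Brennan et al. (2021) and Kunisky (2024). The final step of our lower bound adapts the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). We also use Bernoulli decompositions (Davis and McDonald, 1995), a revealment argument in the spirit of Schramm and Steif (2010), and minimum distance estimation (Yatracos, 1985).

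The closest works are those of Ferry et al. (2024) and Liu et al. (2021). The hardness proof of the former uses forests built from 3-SAT formulas, and so does not address forests produced by training. The latter prove that bagging is differentially private, but with $T$ bootstrap samples of size $N$ their additive parameter is at least $1-e^{-T}$. Our bounds apply to trained forests with polynomially many trees. The main difficulty is that the bootstrap noise is discrete and also determines the splits.

## 4. Illustrative Example

Suppose first that bagging is disabled. The adversary subtracts the known examples from the leaf counts. One unit remains, in the leaf containing $x$, so every tree reveals $d$ attributes exactly. With random splits, each attribute lies on this path with probability $d/M$. Hence $O((M/d)\log M)$ trees reveal all of $x$ with high probability.

For bagging, the following intuition predicts our thresholds. The target adds one unit on average to a leaf whose count has variance of order $N/2^d$. About $N/2^d$ trees should thus suffice to *check* a complete guess of $x$.

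An adversary who knows only a fraction $\rho$ of the attributes cannot tell which leaf to inspect. It takes the correct branch with probability $(1+\rho)/2$ at each level. The required number of trees then grows to
$$\frac N{2^d}\Big(\frac2{1+\rho}\Big)^d=\frac N{(1+\rho)^d}.$$
The next section shows that neither the choice of splits nor comparisons among many trees improve this exponent.

## 5. Hardness Result

We give the adversary more than the released trees. Write $\tilde z=(1,z)$, with coordinates indexed by $0,\dots,M$, and set $z_0=1$. We identify each node $u$ with a subcube and define
$$S_u=\sum_{k:\ x_k\in u,\ c_k=c}w_k\tilde x_k .$$
Let $S'_u$ be the corresponding sum for class $-c$.

The *trace* of a tree consists of its splits, its candidate sets, and $(S_u,S'_u)$ for every node. Given the known examples and $c$, let $P_z$ be the law of a trace when $x=z$. Let $Q$ be its law when all $N$ bootstrap draws are taken from the known examples.

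**Theorem 5.1.** *In the setting of Section 2, fix $\delta>0$ and any count-based rule. Let*
$$T\le \frac{N^{1-\delta}}{(1+\rho)^d},\qquad D=\Big\lfloor\frac M{md^2}\Big\rfloor .$$

*(a) For every function $y=y(\mathcal K,x)\in[-1,1]$ and every attack $f$ of degree $D$,*
$$\mathbb E(y-f)^2\ \ge\ \mathbb E\operatorname{Var}(y\mid\mathcal K)-N^{-\delta+o(1)}.$$

*(b) For every SQ attack making at most $N^{\delta D/4}$ queries, there is a valid oracle under which, with probability $1-o(1)$, its output equals that of an algorithm seeing only $\mathcal K$.*

With random labels, (a) gives squared error $1-o(1)$ on an unknown attribute, which is the error of always answering $0$. Part (b) gives expected reconstruction error $1/2-o(1)$ on the unknown attributes. Since $D=\Omega(\log^4N)$, the number of queries allowed is superpolynomial. Both conclusions also apply to adversaries with less side information.

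*Proof.* Appendix A shows that, except with probability $N^{-\omega(1)}$ over $\mathcal K$, there is an event $G$ on traces with the following properties. A superscript $G$ denotes conditioning on it.

- **(P1)** $Q(G^c)\le e^{-M^2/2}$, and $P_z(G^c)\le e^{-M^2/2}$ for all $z$.
- **(P2)** The functions $\ell_z=dP^G_z/dQ^G-1$ satisfy $|\ell_z|\le1/2$.
- **(P3)** If $x'$ is an independent copy of $x$ given $\mathcal K$, then for $1\le r\le D$,
$$\mathbb E\big[\,|\langle\ell_x,\ell_{x'}\rangle_{Q^G}|^r\mid\mathcal K\big]\le\theta^{2r},\qquad \theta^2=O^*\big((1+\rho)^d/N\big).$$

Fix such a $\mathcal K$ and condition on it. Note that $TD\theta^2\le N^{-\delta+o(1)}$.

*(a)* Let $y_0=(y-\mathbb Ey)/2$, and let $\tau_1,\dots,\tau_T$ be the traces. For a set $U$ of at most $D$ trees, define
$$\mu_U=\mathbb E_x\prod_{t\in U}\ell_x(\tau_t),\qquad \mu^y_U=\mathbb E_x\Big[y_0\prod_{t\in U}\ell_x(\tau_t)\Big].$$
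Under products of $Q^G$, both functions have mean zero in each argument. By (P3), both have $L^2$ norm at most $\theta^{|U|}$. Define functions $\kappa_U$ recursively by
$$\sum_{V\subseteq U}\kappa_V\,\mu_{U\setminus V}=\mu^y_U. \tag{1}$$
Then $\kappa_\emptyset=0$, and every $\kappa_U$ has mean zero in each argument. For $|U|=r$, induction gives
$$\|\kappa_U\|\le\theta^r+\sum_{s=1}^{r-1}\binom rs s!\,2^s\theta^r\le r!\,(2\theta)^r.$$

Let $\mathbb E^G$ denote expectation when, given $x$, the traces are independent with law $P^G_x$. Set
$$h=\sum_{1\le|V|\le D}\frac{\kappa_V}{\prod_{t\in V}(1+\ell_x(\tau_t))}.$$
Given $x$, the denominator converts $P_x^G$ into $Q^G$. Each term therefore has mean zero in each of its traces, and distinct terms are orthogonal. By (P2),
$$\mathbb E^Gh^2\le\sum_{r=1}^D\binom Tr2^r\,r!^2(2\theta)^{2r}\le\sum_{r\ge1}(8TD\theta^2)^r\le N^{-\delta+o(1)}.$$

Let $f_U$ depend only on the trees in $U$, where $|U|\le D$. The terms of $h$ with $V\not\subseteq U$ are orthogonal to $f_U$. Expanding the likelihood ratios of the trees in $U\setminus V$ and using (1),
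$$\mathbb E^G[hf_U]=\mathbb E_{Q^G}\Big[f_U\sum_{W\subseteq U}\sum_{V\subseteq W}\kappa_V\mu_{W\setminus V}\Big]=\mathbb E_{Q^G}\Big[f_U\sum_{W\subseteq U}\mu_W^y\Big]=\mathbb E^G[y_0f_U].$$
By linearity and Cauchy–Schwarz, every $f$ of degree $D$ satisfies
$$(\mathbb E^G[y_0f])^2\le N^{-\delta+o(1)}\,\mathbb E^Gf^2. \tag{2}$$

By (P1), the density of the conditioned experiment with respect to the true one is at most $1+\eta$, where $\eta=2Te^{-M^2/2}$. Its variance is thus at most $\eta$. Another application of Cauchy–Schwarz shows that (2) also holds in the true experiment.

Apply it to $f-\mathbb Ey$, and let $b^2=\mathbb E(f-\mathbb Ey)^2$. We obtain
$$\mathbb E(y-f)^2\ge\operatorname{Var}y-N^{-\delta/2+o(1)}b+b^2\ge\operatorname{Var}y-N^{-\delta+o(1)}.$$
Averaging over $\mathcal K$ proves (a).

*(b)* The oracle answers $\mathbb E_{Q^G}\psi$ whenever this answer is valid, and gives the true mean otherwise. For a fixed query,
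$$\mathbb E_{P_x}\psi-\mathbb E_{Q^G}\psi=\langle\ell_x,\psi\rangle+O(e^{-M^2/2}).$$
Let $r\in\{D-1,D\}$ be even. By (P3), the function $\mathbb E_x\ell_x^{\otimes r}$ has norm at most $\theta^r$, so $\mathbb E_x\langle\ell_x,\psi\rangle^r\le\theta^r$. The proposed answer is therefore invalid with probability at most $(2\theta\sqrt T)^r\le N^{-\delta D/3}$.

Fix the attack's coins and run it with all answers equal to $\mathbb E_{Q^G}\psi$. This run depends only on $\mathcal K$. A union bound over its queries shows that it coincides with the actual run with probability $1-o(1)$. ∎

## 6. Matching Reconstruction Attacks

Theorem 5.1 would be unsurprising if the forest contained no information about $x$. We now show that it does, and that the exponent in the lower bound cannot be improved.

**Theorem 6.1.** *In the setting of Section 2, assume random labels, the Gini rule and $m=\lfloor\sqrt M\rfloor$. There is a constant $C$ such that the following hold with probability $1-o(1)$, even for $\rho=0$.*

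*(a) If $T\ge M^CN/2^d$, an exhaustive search over $\{\pm1\}^M$ recovers all but $o(M)$ attributes of $x$.*

*(b) If $T\ge M^CN$, the signs of $M$ degree-one attacks, computable in randomized polynomial time, recover $x$ exactly.*

The first attack checks whether the leaves reached by a guess tend to have larger counts than the known examples explain. The second uses only root splits. Appendix B gives both proofs.

**Theorem 6.2.** *In the setting of Section 2, let $m=1$. If $T\ge M^3N/(1+\rho)^d$, then the signs of polynomial-time degree-one attacks recover $x$ exactly with probability $1-o(1)$.*

*Proof.* Let $n_v$ be the number of known examples of class $c$ in a leaf $v$. With probability $1-o(1)$, every possible leaf has $n_v+1\le2N2^{-d}$, and $|A|\ge\rho M-M^{2/3}$. Fix such data and an attribute $j\notin A$.

Call a leaf *selected* if the root tests $j$, its path tests exactly $r$ attributes of $A$, and it agrees with $x$ on these attributes. Let $a_v$ be the value of attribute $j$ in a selected leaf, and $a_v=0$ otherwise. The adversary computes
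$$\psi=\sum_va_v(S_{v,0}-n_v).$$

Let $R$ be the number of elements of $A$ among $d-1$ distinct random attributes other than $j$, and let $\pi_r=\Pr[R=r]/M$. The splits are independent of the bootstrap, so $\mathbb E\psi=x_j\pi_r$. The expected number of selected leaves is $\pi_r2^{d-r}$. Conditioning on the splits gives
$$\operatorname{Var}\psi\le\pi_r+\mathbb E\sum_va_v^2(n_v+1)\le3N\pi_r2^{-r}.$$

Moreover, $\mathbb E2^R\ge(1+(|A|-d)_+/M)^{d-1}=\Omega((1+\rho)^d)$. We can therefore choose $r<d$ with $2^r\pi_r=\Omega((1+\rho)^d/(dM))$. The forest average of $\psi/\pi_r$ then has mean $x_j$ and variance $O(d/M^2)$. Chebyshev's inequality and a union bound over $j$ conclude. ∎

## 7. Discussion and Conclusions

Consider the Gini forests of Theorem 6.1, with a number of trees whose exponent lies strictly between $1-\alpha$ and $1-\alpha\log_2(1+\rho)$. The forest and the side information determine almost all of the target, yet low-degree and SQ attacks gain essentially nothing from the forest. Known attributes narrow this range, whereas knowing every other example does not remove it. This agrees with the asymmetry observed by Ferry et al. (2024), although their small datasets are outside our asymptotic regime.

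The results have three main limitations. First, a complete constraint programming solver belongs to neither attack class, and low-degree hardness does not imply hardness in general (Buhai et al., 2025). Second, the lower bound uses polynomially large leaves and does not cover fully grown trees. Third, the bootstrap must remain secret, so a model file containing its seeds is not covered.

A natural next step is a reduction from a standard average-case assumption. It also remains open whether Gini forests attain the bound for $\rho>0$.

## Impact Statement

This study helps separate an attack's failure from an absence of leakage. Our forests contain the target even when the attacks we analyze cannot extract it. The lower bounds should not be used as a privacy certificate for a deployed model.

## References

- Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
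- Bentkus, V. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, 2003.
- Breiman, L. Random forests. *Machine Learning*, 2001.
- Brennan, M., Bresler, G., Hopkins, S., Li, J., and Schramm, T. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.
- Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.
- Davis, B. and McDonald, D. An elementary proof of the local central limit theorem. *J. Theoret. Probab.*, 1995.
- Dinur, I. and Nissim, K. Revealing information while preserving privacy. *PODS*, 2003.
- Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
- Ferry, J., Fukasawa, R., Pascal, T., and Vidal, T. Trained random forests completely reveal your dataset. *ICML*, 2024.
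- Gorgé, A., Ferry, J., Gambs, S., and Vidal, T. Training set reconstruction from differentially private forests: How effective is DP? *SaTML*, 2026.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- Kuboyama, T. Share the model, share the labels: Gradient-boosted trees can reveal their training targets. arXiv:2612.50309, 2027.
- Kunisky, D. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. Preprint, 2024.
- Levi, A. and Dagan, Y. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
- Liu, H., Jia, J., and Gong, N. Z. On the intrinsic differential privacy of bagging. *IJCAI*, 2021.
- Schramm, O. and Steif, J. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.
- Schramm, T. and Wein, A. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
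- Sohn, Y. and Wein, A. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. Proof of Properties (P1)–(P3) (Theorem 5.1)

A *cell* of depth $a\le d$ is a subcube fixing $a$ attributes. There are at most $(2M+1)^d$ cells. For a cell $u$, let $I_u$ index its known examples of class $c$, and let $n_u=|I_u|$. Let $p_u$ be the mass function of $\sum_{k\in I_u}w_k\tilde x_k$ when the $w_k$ are independent Poisson(1) variables. Write $\varepsilon_a=\sqrt{2^a/N}$, which is $N^{-\Omega(1)}$.

### A.1 Adding One Example to a Cell

**Claim A.1.** *With probability $1-N^{-\omega(1)}$ over the known examples, the following holds for every cell $u$ of depth $a$, all $z,z'\in u$, and every $s$ with $p_u(s)\ge e^{-2M^2}$:*
$$p_u(s\pm\tilde z)=(1+O^*(\varepsilon_a))\,p_u(s),\tag{3}$$
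$$p_u(s-\tilde z-\tilde z')-p_u(s-\tilde z)-p_u(s-\tilde z')+p_u(s)=O^*(\varepsilon_a^2)\,p_u(s).\tag{4}$$

*Proof.* Except with probability $\exp(-N^{\Omega(1)})$, we have $n_u\ge\gamma N2^{-a-1}$. Given $I_u$, its examples are independent with a common law $\nu$, which is at least $\gamma$ times the uniform law on $u$. Divide them into blocks of size $g=M^4$.

*A single block.* Let $Y$ be the Poisson-weighted sum of a block. Given its examples, let $\Delta(b)$ be the total variation distance between $Y$ and $Y+b$. The function $\Delta$ is symmetric and subadditive.

Add an independent example $z\sim\nu$ with Poisson(1) weight $w$, and put $Y^+=Y+w\tilde z$. Given the examples, each coordinate of $Y^+$ is an integer with variance $g+1$, so $Y^+$ has entropy $O(M\log g)$. The $g+1$ weights are independent, so their mutual informations with $Y^+$ sum to at most this entropy. By exchangeability of the examples,
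$$\mathbb E\,I(w;Y^+)=O(M\log g/g).$$
Pinsker's inequality at $w=0$ and $w=1$, together with the triangle inequality, gives $I(w;Y^+)\ge e^{-1}\Delta(\tilde z)^2$. Hence the average $\bar\Delta$ of $\Delta(\tilde z)$ over uniform $z\in u$ satisfies $\mathbb E\bar\Delta=O(\sqrt{M\log g/g})$.

Flipping a free attribute $i$ changes $\tilde z$ by $\pm2e_i$ and preserves the uniform law. Thus $\Delta(2e_i)\le2\bar\Delta$. Starting from a minimizer and flipping at most $M$ attributes, we get
$$\max_{z\in u}\Delta(\tilde z)\le(2M+1)\bar\Delta.$$
The right side has expectation $o(1)$. Call the block *good* if this maximum is at most $1/2$. Blocks are independent, so at least half are good except with probability $\exp(-N^{\Omega(1)})$. A union bound covers all cells.

*Combining blocks.* Let $q$ be the mass function of a good block, and let $q_0(s)=\min(q(s),q(s+\tilde z))$. Then $q_0$ has mass at least $1/2$, and $q(s)\ge(q_0(s)+q_0(s-\tilde z))/2$. So $q$ is a mixture that, with probability at least $1/2$, outputs a random vector plus an independent fair $\{0,1\}$ coin times $\tilde z$.

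Use this decomposition with $z$ on half of the good blocks and with $z'$ on the others. Put $J=\lfloor n_u/(20g)\rfloor$. Up to total variation $\exp(-N^{\Omega(1)})$, $p_u$ is the law of
$$W+B\tilde z+B'\tilde z',$$
where $W,B,B'$ are independent and $B,B'$ are $\mathrm{Bin}(J,1/2)$.

Let $\beta$ be this binomial mass function. When $|i-J/2|\le M^2\sqrt J$, we have $|\beta(i\pm1)-\beta(i)|=O(M^2/\sqrt J)\,\beta(i)$. By Hoeffding's inequality, the remaining differences sum to $O(e^{-M^4})$. Since $M^2/\sqrt J=O^*(\varepsilon_a)$, convolution gives (3) and (4) with an additive error $O(e^{-M^4})$. The lower bound on $p_u(s)$ absorbs this error. ∎

Fix known examples satisfying the claim. Call a node $u$ *typical* if $p_u(S_u)\ge e^{-M^2}$, and let $G$ be the event that all nodes are typical. For $z\in u$, define
$$r_u(z)=\frac{p_u(S_u-\tilde z)}{p_u(S_u)}-1,\qquad R_u(z)=\sum_{b\ge0}\frac{e^{-1}}{b!}\,\frac{p_u(S_u-b\tilde z)}{p_u(S_u)}.$$
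At a typical node of depth $a$, iterating (3) and (4) shows that the ratio in the $b$-th term is $1+b\,r_u(z)+O^*(\varepsilon_a^2)$ for $b\le M^3$. The remaining terms total at most $e^{M^2}/(M^3)!$. Therefore
$$R_u(z)=1+r_u(z)+O^*(\varepsilon_a^2)=1+O^*(\varepsilon_a).\tag{5}$$

### A.2 Likelihood Ratios

Bootstrap multiplicities are independent Poisson(1) variables conditioned to sum to $N$. Under both $P_z$ and $Q$, this conditioning event has probability $\Theta(N^{-1/2})$.

The contribution of the known examples to $S_u$ takes at most $(2N+1)^{M+1}$ values. By a union bound, except with probability $e^{-M^2/2}$, this contribution has $p_u$-mass at least $2e^{-M^2}$ in every cell, and $w_N\le M^3$. By (3), every node is then typical. This proves (P1).

Let $\mathcal F_a$ be the trace down to depth $a$, including the statistics of the nodes at that depth but not their candidates or splits. The probability of a value of $\mathcal F_a$ is a product of three factors:

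- the probabilities of the candidate sets and of the rule's choices;
- the Poisson probabilities of the statistics at depth $a$;
- the normalization for the total weight.

The first factor is the same under $P_z$ and $Q$, because the rule is count-based. In the second, only the term for $S_u$ changes, where $u$ is the node of depth $a$ containing $z$. Thus, on the support of $Q$,
$$\frac{dP_z}{dQ}\Big|_{\mathcal F_a}=e(1-1/N)^N\,R_u(z).\tag{6}$$
The prefactor is $1+O(1/N)$. On $G$, every trace possible under $P_z$ is possible under $Q$. Writing $v(z)$ for the leaf containing $z$, we obtain
$$\ell_z=R_{v(z)}(z)-1+O(1/N).\tag{7}$$
Together with (5), this proves (P2).

**Claim A.2.** *Let $a(z,z')$ be the first depth at which $z$ and $z'$ lie in different nodes, or $d$ if they share a leaf. Then*
$$|\langle\ell_z,\ell_{z'}\rangle_{Q^G}|\le O^*(1/N)\;\mathbb E_Q\,2^{a(z,z')}.$$

*Proof.* Let $Z=(R_{v(z)}(z)-1)\,\mathbf 1[v(z)\text{ typical}]$, and define $Z'$ likewise. Both are bounded by $1$. By (7) and (P1), the inner product is $\mathbb E_Q[ZZ']+O(1/N)$. If the two points share a leaf, then $ZZ'=O^*(\varepsilon_d^2)$.

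Otherwise, suppose they first separate into nodes $u,u'$ at depth $a$. This event is determined by $\mathcal F_a$. Given $\mathcal F_a$, the two subtrees are independent. Applying (6) at depths $a$ and $d$,
$$\mathbb E_Q[Z\mid\mathcal F_a]=R_u(z)\,P_z(v(z)\text{ typical}\mid\mathcal F_a)-Q(v(z)\text{ typical}\mid\mathcal F_a).$$
By (P1) and (6), this differs from $(R_u(z)-1)\mathbf 1[u\text{ typical}]$ by $O(e^{-M^2/2})$ in $L^1(Q)$. The same holds for $Z'$.

By (5), separation at depth $a$ thus contributes $O^*(\varepsilon_a^2)$ times its probability, plus $O(e^{-M^2/2})$. Summing over $a$ proves the claim. ∎

**Claim A.3.** *Property (P3) holds except with probability $N^{-\omega(1)}$ over $\mathcal K$.*

*Proof.* Given $c$, the law of $(A,x,x')$ is at most $\gamma^{-2}$ times its law under random labels. Under the latter, $x$ is uniform and $x'$ agrees with it on each attribute independently with probability $(1+\rho)/2$. We work under this law. We have
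$$2^{a(x,x')}\le2\sum_{h=0}^{d-1}2^h\,\mathbf 1[x'\text{ agrees with the first }h\text{ tests on the path of }x].$$

Expand $(\mathbb E_Q2^{a(x,x')})^D$ using $D$ independent trees from $Q$, and fix prefix lengths $h_1,\dots,h_D$. List the attributes tested on these prefixes. Let $X$ count the entries that repeat an earlier one. Averaging over $x'$, the corresponding term is
$$2^{\sum h_t}\Big(\frac{1+\rho}2\Big)^{\sum h_t-X}\le(1+\rho)^{Dd}\,2^X.$$

Expose the nodes of the prefixes in order. A repeat requires the fresh candidate set to contain one of at most $Dd$ earlier attributes. Whatever the rule, this has conditional probability at most $mDd/(M-d)\le2/d$. Hence $\mathbb E2^X\le(1+2/d)^{Dd}\le e^{2D}$. Under the original law, we conclude that
$$\mathbb E\big(\mathbb E_Q2^{a(x,x')}\big)^D\le\gamma^{-2}\big(2e^2d\,(1+\rho)^d\big)^D.$$
Claim A.2 and Markov's inequality give (P3) for $r=D$, except with probability $2^{-D}=N^{-\omega(1)}$. Jensen's inequality gives it for smaller $r$. ∎

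## Appendix B. Reconstruction from Gini Forests (Theorem 6.1)

Let $F(u)$ consist of the index $0$ and the attributes not fixed by $u$. Define
$$\xi_{u,i}=n_u^{-1/2}\Big(S_{u,i}-\sum_{k\in I_u}x_{ki}\Big),\qquad \zeta_i=\frac{\sqrt N}{N-1}\sum_{k<N}c_kx_{ki},\qquad L=\sqrt{\log M}.$$
By Chernoff–Hoeffding bounds, with probability $1-o(1)$ we have $\max_{i\ge1}|\zeta_i|\le2L$. Likewise, for every cell $u$ of depth $a$ and all distinct $i,i'\in F(u)$,
$$n_u=(1+O^*(\varepsilon_a))\,N2^{-a-1},\qquad\sum_{k\in I_u}x_{ki}x_{ki'}=O^*(\sqrt{n_u}),\tag{8}$$
and the same holds for class $-c$. We assume these properties and those of Claim A.1.

### B.1 The Effect of the Target

**Claim B.1.** *At typical nodes, $\xi_{u,i}=O^*(1)$ for $i\in F(u)$. Moreover, let $\psi\in[-1,1]$ depend only on $\mathcal F_a$, and let $u$ be the node of depth $a$ containing $z$. Then*
$$\mathbb E_{P_z}\psi-\mathbb E_Q\psi=\mathbb E_Q\Big[\psi\cdot\Big(n_u^{-1/2}\sum_{i\in F(u)}z_i\xi_{u,i}+O^*(\varepsilon_a^2)\Big)\Big]+O(e^{-M^2/3}).\tag{9}$$

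*Proof.* Let $u$ be typical. By (4), $r_u(z)+r_u(z')$ depends only on $\tilde z+\tilde z'$, up to $O^*(\varepsilon_a^2)$. To the same precision, the effect on $r_u$ of flipping one free attribute is therefore independent of the other attributes. Telescoping gives
$$r_u(z)=\sum_{i\in F(u)}b_iz_i+O^*(\varepsilon_a^2),\qquad b_i=O^*(\varepsilon_a).$$

For Poisson weights on $I_u$, the conditional mean of $w_k$ given the weighted sum is $1+r_u(x_k)$. It follows that $\sum_{k\in I_u}r_u(x_k)x_{ki}=\sqrt{n_u}\,\xi_{u,i}$. By (8), the left side equals $n_ub_i+O^*(1)$.

This bounds $\xi_{u,i}$ and shows that $b_i=n_u^{-1/2}\xi_{u,i}+O^*(\varepsilon_a^2)$. Now apply (5) and (6). Outside $G$, use (P1) and $|\xi_{u,i}|\le2N$. ∎

### B.2 Root Splits and Proof of Part (b)

We use the Berry–Esseen theorem in the following form (Bentkus, 2003). A normalized sum of $N$ independent, identically distributed, bounded, centered vectors in $\mathbb R^2$ with identity covariance gives every convex set its Gaussian probability, up to $O(N^{-1/2})$.

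Let $Z_i=N^{-1/2}\sum_kw_kc_kx_{ki}-\zeta_i$. At the root, the Gini rule maximizes the bootstrap value of $\operatorname{Cov}(x_i,c)^2/\operatorname{Var}(x_i)$. Except with $Q$-probability $N^{-\omega(1)}$, the bootstrap means of $c$, of each $x_i$ and of each $cx_i$ are $O^*(N^{-1/2})$. The rule then maximizes $|\zeta_i+Z_i|+o(1)$ among the candidates.

For a constant $\lambda\ge7$, define
$$B_j=\{j\text{ is a root candidate},\ Z_j\ge\lambda L\},\qquad E_j=B_j\cap\{\text{the root tests }j\}.$$
The event $E_j$ can be read from the released tree. Apart from the exceptional event above, $B_j\setminus E_j$ requires $|Z_i|\ge(\lambda-5)L$ for some $i\ne j$.

By (8), $(Z_i,Z_j)$ has covariance $I+O^*(N^{-1/2})$ under $Q$. Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Berry–Esseen and a union bound give
$$Q(B_j)=(1+o(1))\tfrac mM\bar\Phi(\lambda L),\qquad Q(B_j\setminus E_j)\le3M^{1-(\lambda-5)^2/2}\,Q(B_j).\tag{10}$$
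In particular, taking $\lambda=7$,
$$Q(\text{the root tests }j)\ge M^{-26}\quad\text{for every }j.\tag{11}$$

At the root $u$, (8) shows that $\xi_{u,i}$ has mean $0$ under $Q$, variance $1$ (or $1/2$ if $i=0$), and covariance $c\,\mathbf 1[i=j]/\sqrt2$ with $Z_j$, all up to $O^*(N^{-1/2})$. Integrating the Berry–Esseen bound over $|\xi_{u,i}|\le O^*(1)$ gives
$$\mathbb E_Q\big[\xi_{u,i}\mathbf 1[Z_j\ge\lambda L]\big]=\mathbf 1[i=j]\,c\,\phi(\lambda L)/\sqrt2+O^*(N^{-1/2}).$$
The root candidates are independent of the bootstrap. Hence (9) with $a=0$ yields
$$P_x(B_j)-Q(B_j)=(1+o(1))\,c\,x_j\,\Gamma,\qquad\Gamma=\frac{m\,\phi(\lambda L)}{M\sqrt N}.$$

By Claim B.1 with $a=1$, the probabilities of $B_j\setminus E_j$ under $P_x$ and $Q$ differ by at most $M^{C_0}N^{-1/2}Q(B_j\setminus E_j)+N^{-\omega(1)}$, where $C_0$ does not depend on $\lambda$. Choose $\lambda$ with $(\lambda-5)^2/2\ge C_0+2$. By (10), this difference is $o(\Gamma)$, so
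$$P_x(E_j)-Q(E_j)=(1+o(1))\,c\,x_j\,\Gamma.$$

The attack takes the frequency of $E_j$ in the forest, subtracts $Q(E_j)$, and multiplies by $c/\Gamma$. It can estimate $Q(E_j)$ by simulating $M/\Gamma^2$ root splits on the known examples. For $T\ge M/\Gamma^2=O^*(N)$, Hoeffding's inequality shows that all $M$ outputs equal $x_j+o(1)$ with probability $1-o(1)$. ∎

### B.3 Proof of Part (a)

Let $n=N2^{-d-1}$, and let $Q_j$ be $Q$ conditioned on the root testing $j$. With $v=v(z)$ and $\operatorname{sgn}0=1$, define
$$\psi_{z,j}=\mathbf 1[\text{the root tests }j]\operatorname{sgn}\xi_{v,0},\qquad g_j(z)=\mathbb E_{Q_j}\Big[\operatorname{sgn}(\xi_{v,0})\sum_{i\in F(v)}z_i\xi_{v,i}\Big].$$
The statistic $\psi_{z,j}$ can be computed from the released tree and $\mathcal K$. By (8) and (9),
$$\mathbb E_{P_z}\psi_{z,j}-\mathbb E_Q\psi_{z,j}=Q(\text{the root tests }j)\,n^{-1/2}g_j(z)+O^*(1/n).\tag{12}$$
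We must show that the target's influence on the splits does not cancel its influence on the count. In the next two claims, $z$ is uniform subject to $z_j=\sigma$, and the bounds are uniform in $j$ and $\sigma\in\{\pm1\}$.

**Claim B.2.** *With probability $1-o(1)$ over the known examples, $\mathbb E_zg_j(z)=\Omega(1)$ for all $j,\sigma$.*

*Proof.* Given its leaf, the free attributes of $z$ are uniform. Hence $\mathbb E_zg_j(z)$ is the $Q_j$-expectation of the average of $|\xi_{v,0}|$ over the leaves on side $\sigma$ of the root.

Let the known examples be random, and train a tree under $Q$. Condition on the weights, the examples of positive weight, and the tree. Except with probability $e^{-\Omega(N)}$, at least $N/4$ known examples have weight zero. These examples are still independent and uniform.

Each $S_{v,0}-n_v$ is therefore a constant minus a binomial variable of variance $\Theta(n)$, so its expected absolute value is $\Omega(\sqrt n)$. On either side of the root, $\sum_v|S_{v,0}-n_v|$ thus has mean $\Omega(2^d\sqrt n)$. One example changes this sum by at most $2$, so its variance is $O(N)=O(2^dn)$ by the Efron–Stein inequality. The sum is at least half its mean except with probability $O(2^{-d})$.

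By Markov's inequality, for all but a fraction $o(1)$ of the choices of known examples, this failure has $Q$-probability at most $2^{-d/2}$. By (11), it then has $Q_j$-probability $o(1)$ for every $j$. ∎

**Claim B.3.** $\operatorname{Var}_z g_j(z)=o(1)$.

*Proof.* The *record* $\omega$ of $z$ lists the candidate sets, tested attributes and branches along its path, together with $\operatorname{sgn}\xi_{v,0}$. Let $E_\omega$ be the event that the trace contains this path with these candidates and this sign.

Write $Q(E_\omega)=\pi q_\omega$, where $\pi=\prod_{a<d}\binom{M-a}m^{-1}$ accounts for the candidate sets. Given the weights, $E_\omega$ has probability at most $\pi$. So conditioning on $E_\omega$ multiplies the density of the weights by at most $1/q_\omega$.

Call $\omega$ *common* if $q_\omega\ge N^{-3}m^{-d}$. A fixed $z$ has $2m^d/\pi$ possible records, so its other records have total $Q$-probability at most $2N^{-3}$. By (11), they contribute $o(1)$ to $g_j(z)$. For a common record, put $\bar\xi_i=\mathbb E_Q[\xi_{v,i}\mid E_\omega]$ for $i\in F(v)$.

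*The vector $\bar\xi$ is short.* For a unit vector $\mathbf e$ indexed by $F(v)$, we have $\langle\mathbf e,\xi_v\rangle=\sum_{k\in I_v}b_k(w_k-1)$, with $|b_k|\le1$ and, by (8), $\sum b_k^2\le2$. Under Poisson weights, its exponential has mean at most $e^2$. The weights under $Q$ have density $O(\sqrt N)$ with respect to Poisson weights. Jensen's inequality gives
$$\|\bar\xi\|_2\le2+\log O(N^{7/2}m^d)=O(\log^2N).$$

*Only candidates matter.* Suppose attribute $i$ is in no candidate set of $\omega$. The Gini rule looks only at candidates, so $P_z(E_\omega)$ does not depend on $z_i$. Also $Q(E_\omega)\ge M^{-md}N^{-3}m^{-d}\ge e^{-M}$. Apply (9) to $\mathbf 1[E_\omega]$ at two points of $v$ differing only in attribute $i$, subtract, and divide by $Q(E_\omega)$. This gives $\bar\xi_i=O^*(n^{-1/2})$.

Now draw $z$ and an independent trace from $Q_j$. Define
$$\Psi=\mathbf 1[\omega\text{ common}]\,\operatorname{sgn}(\xi_{v,0})\sum_iz_i\bar\xi_i,$$
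where $i$ ranges over $0$ and the candidates of $\omega$ lying in $F(v)$. We have shown that $g_j(z)=\mathbb E[\Psi\mid z]+o(1)$ uniformly in $z$. Given $\omega$, the free attributes of $z$ are uniform, so $\mathbb E\Psi^2=O(\log^4N)$.

*Each attribute is rarely read.* Reveal the record level by level: first the candidate set, then the values of $z$ on it, then the tested attribute. Reveal the sign last. This determines $\Psi$, and the unread attributes of $z$ remain uniform throughout.

At each level, an unread attribute other than $j$ is a candidate with conditional probability at most $3m/M$. This is immediate below the root. At the root, the weights and the tie-breaking order rank all attributes, and the other candidates are uniform among those ranked below $j$. If fewer than $M/2$ attributes rank below $j$, then $j$ wins with probability at most $2^{1-m}$. By (11), the required probability is at most $2m/M+M^{26}2^{1-m}\le3m/M$.

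Let $H(z)=\mathbb E[\Psi\mid z]-\mathbb E\Psi$. At each level, expand $H$ in the Fourier basis of the unread attributes. A nonconstant term enters the conditional mean only if all its attributes are candidates. The expected squared increment of this conditional mean is therefore at most $(3m/M)\|H\|_2^2$. Summing over the levels and using Cauchy–Schwarz,
$$\|H\|_2^2=\mathbb E[H\Psi]\le\sqrt{3dm/M}\;\|H\|_2\,\|\Psi\|_2.$$
Hence $\|H\|_2^2=O(\log^5N/\sqrt M)=o(1)$. ∎

We can now conclude. The attack outputs any $\hat x$ such that, for all $z$ and $j$, the forest average of $\psi_{z,j}$ is within $2\sqrt{M/T}$ of $\mathbb E_{P_{\hat x}}\psi_{z,j}$. By Hoeffding's inequality and a union bound over these $M2^M$ statistics, $x$ itself qualifies with probability $1-o(1)$. In that case,
$$|\mathbb E_{P_x}\psi_{x,j}-\mathbb E_{P_{\hat x}}\psi_{x,j}|\le4\sqrt{M/T}\quad\text{for every }j.\tag{13}$$

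By Claims B.2 and B.3, and by Chebyshev's and Markov's inequalities, there is a constant $c_0>0$ such that, with probability $1-o(1)$, $g_j(x)\ge c_0$ for all but $o(M)$ attributes $j$.

Suppose that $\hat x_j\ne x_j$ for some $j$ with $g_j(x)\ge c_0$. When the root tests $j$, the subtree containing $x$ has the same conditional law given $\mathcal F_1$ under $P_{\hat x}$ and $Q$. By (5), (6) and (P1),
$$\mathbb E_{P_{\hat x}}\psi_{x,j}=\mathbb E_Q\psi_{x,j}+O^*(N^{-1/2}).$$
Both $n$ and $N/n$ are $N^{\Omega(1)}$. By (11) and (12), the left side of (13) is therefore at least $c_0M^{-26}n^{-1/2}/2$. This contradicts (13) when $T\ge M^{54}n$. Thus $\hat x$ and $x$ differ in only $o(M)$ attributes. ∎
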